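\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKw{KwPP}{Public Parameters:}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\OPT}{\operatorname{MSE}^{*}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Optimal and Adaptive Aggregation of Transformed Vectors\\ in the Shuffle Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signals collected from personal devices often have decaying Fourier coefficients. Scott, Cormode and Maple exploited this in the Single-Message Shuffle Model of differential privacy by truncating the spectrum before aggregation. We determine how much such structure is worth. First, for every solid, quadratically convex set of inputs, including all boxes and ellipsoids, we find the optimal mean squared error of the average up to an absolute constant factor. The answer is a water-filling formula that is uniform in the set, the dimension, the number of users and, over the usual range, the privacy parameters. It is attained with messages of $O(\log n)$ bits, and the lower bound holds for arbitrary randomizers and analyzers. Secondly, we give one protocol that knows nothing about the rate of decay and is still optimal up to a constant factor on every Sobolev class and on analytic classes. For faster decay we prove that such adaptation has a price, and we determine that price up to a constant in the exponent.
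\end{abstract}

\section{Introduction}

Heart monitors, electricity meters and phones produce long vectors of measurements. The average over a population is useful, while each individual vector is sensitive. Differential Privacy (DP)~\cite{dmns} limits what the release of such an average reveals about one person. In the \emph{Single-Message Shuffle Model}~\cite{cheu,balle}, each of $n$ users sends one randomized message, and an untrusted analyzer receives the messages in random order.

Scott, Cormode and Maple~\cite{scott} gave a protocol in this model for vectors in $[0,1]^d$, with normalized mean squared error (MSE) $O_{\varepsilon,\delta}(d^{8/3}n^{-5/3})$. Their Fourier Summation Algorithm (FSA) keeps $m$ Fourier coefficients, and has error $O_{\varepsilon,\delta}(m^{8/3}n^{-5/3})$ plus a reconstruction error. The FSA treats all retained coefficients alike, and $m$ must be tuned to the data. This leaves two questions. What is the smallest possible error for a given spectral decay? Can it be reached when the decay is unknown?

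Our first contribution answers the first question. Write
\[
N=\frac{n\varepsilon^2}{\log(1/\delta)},\qquad L=\log N ,
\]
and suppose that $\varepsilon\le6$, $\delta\le n^{-2}$ and $N$ exceeds an absolute constant. To each solid, quadratically convex input set $K$ we attach a water level $\rho$, the root of one scalar equation, and an effective dimension $\kappa$. Theorem~\ref{thm:main} states that the optimal MSE of the average is $\Theta(\rho^2\kappa/n)$, with absolute constants. For the Sobolev class $\sum_j j^{2s}x_j^2\le1$ this is of order
\[
(nL)^{-2s}\quad(s<\tfrac12),\qquad \frac{\log n}{nL}\quad(s=\tfrac12),\qquad \frac1{nL^{2s}}\quad(s>\tfrac12),
\]
and for coefficients decaying like $e^{-\tau j}$ it is of order $\sqrt L\,e^{-\sqrt{8\tau L}}/n$. In comparison, truncating the spectrum and then invoking the best possible bound for $m$-dimensional unit vectors gives $(nL)^{-2s/(2s+1)}$. This is larger by a power of $n$ for every $s>0$.

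Our second contribution answers the second question. Theorem~\ref{thm:adapt} gives a single protocol on the unit ball whose error on every low-pass class is at most $\Lambda$ times the optimum for that class, plus $e^{-\Delta}/n$. Here $\Delta\in[\sqrt L,L/100]$ is a free parameter, $\Lambda=e^{O(\Delta^2/L)}$, and we assume $N\ge\sqrt n$. With $\Delta$ of order $\sqrt L$, the protocol is optimal up to a constant factor on all Sobolev classes, and on all analytic classes with $\tau$ below a chosen bound. Theorem~\ref{thm:price} shows that the exponent $\Delta^2/L$ is necessary.

The main difficulty is the lower bound. Large and small coefficients compete for the information in one message, and losing a constant factor in that information can change the error by a power of $n$. We therefore bound the information up to an \emph{additive} constant. The bound also shows that a protocol which is very accurate on one pair of inputs has less information to spend on all other inputs. This is the source of the price of adaptation.

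\section{Related Work}

Cheu \emph{et al.}~\cite{cheu} formalized the Shuffle Model, and showed that the randomizer of a private single-message protocol is $(\varepsilon+\log n,\delta)$-DP by itself. Balle \emph{et al.}~\cite{balle} introduced the privacy blanket and proved that $n^{-5/3}$ is the optimal dependence on $n$ for scalar averages. We use their blanket, and their reduction from the error of a sum to the posterior variance of one input. Ghazi \emph{et al.}~\cite{ghazi} bounded the mutual information of a single message to obtain lower bounds for frequency estimation. Our privacy proofs rely on the amplification theorem of Feldman \emph{et al.}~\cite{clones}.

Scott \emph{et al.}~\cite{scott} brought the Fourier approach of Rastogi and Nath~\cite{rastogi} to this model. As Asi \emph{et al.}~\cite{asi} observed, the bounds in~\cite{scott} compare the output with the coordinates that the users happened to sample, and so leave out the sampling error. All errors below are measured against the true average.

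The closest later results concern the Euclidean ball. Asi \emph{et al.}~\cite{asi} obtained error $O_\delta(dn^{d/(d+2)}\varepsilon^{-4/(d+2)})$ for the sum, and showed that the power of $n$ is optimal for fixed $d$ and $\varepsilon$. Takagi and Liew~\cite{takagi} found the leading constant for unbiased protocols in a high-privacy limit, using an isotropic Gaussian mixed with a Gaussian blanket. Our basic randomizer is an anisotropic version of that mixture. It also conditions the noise on one inner product, a device related to PrivUnitG~\cite{aft}. Neither~\cite{asi} nor~\cite{takagi} treats decaying spectra or adaptation.

Several ideas come from other settings. Adding unequal noise to unequal coordinates is established in the local and central models~\cite{enu,dagan}. Donoho \emph{et al.}~\cite{dlm} introduced quadratically convex sets and the method of the hardest inscribed box. Zhu and Lafferty~\cite{zhu} used reverse water-filling for quantized estimation over Sobolev ellipsoids. Duchi and Rogers~\cite{duchi} derived local lower bounds from mutual information, and Barnes and \"Ozg\"ur~\cite{barnes} combined mutual information with the van Trees inequality, as we do for small coefficients. Cai \emph{et al.}~\cite{cai} studied the cost of adaptation in private federated density estimation.

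\section{Preliminaries}

Logarithms are natural, $\log_+r=\max\{0,\log r\}$, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For $J\subseteq[d]$, the vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Differential Privacy with One Shuffled Message}

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$ for all events $S$ and all datasets $\mathbf x,\mathbf x'\in K^n$ that differ in one user.

A protocol $\mathcal P=(\R,\mathcal A)$ consists of a local randomizer and an analyzer. As in~\cite{balle,scott}, all users run the same randomizer with independent private coins. A user with input $x$ sends a message with law $\R_x$ on a standard Borel space. The analyzer is any randomized function of the shuffled messages. We call $\mathcal P$ \emph{private} if the shuffled messages are $(\varepsilon,\delta)$-DP.

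Throughout the paper we assume that
\begin{equation}\label{eq:standing}
n\ge2,\qquad 0<\varepsilon\le6,\qquad 0<\delta\le n^{-2},\qquad N\ge N_0,
\end{equation}
where $N_0$ is a sufficiently large absolute constant. It follows that $n$ is large and that $N\le n$.

\subsection{Input Sets and Accuracy}

A nonempty compact set $K\subset\mathbb R^d$, other than $\{0\}$, is \emph{admissible} if it is
\begin{itemize}
\item \emph{solid}: $x\in K$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in K$; and
\item \emph{quadratically convex}: $\{(x_1^2,\dots,x_d^2):x\in K\}$ is convex.
\end{itemize}
Every weighted $\ell_p$ ball with $2\le p\le\infty$ is admissible, as is any nontrivial intersection of such balls. We write $D=\max_{x\in K}\|x\|$.

For a dataset $\mathbf x$ with average $\bar x$, let $\MSE(\mathcal P,\mathbf x)=\E\|\mathcal P(\mathbf x)-\bar x\|^2$. We define
\[
\MSE(\mathcal P,K)=\sup_{\mathbf x\in K^n}\MSE(\mathcal P,\mathbf x),\qquad
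\OPT(K)=\inf_{\mathcal P\text{ private}}\MSE(\mathcal P,K).
\]

\section{Optimal Vector Sum in the Shuffle Model}

In this section we construct a protocol for each admissible set, and prove that no private protocol improves on it by more than a constant factor.

\subsection{Basic Gaussian Randomizer}

Fix $J\subseteq[d]$ and scales $0<\sigma_j\le s_j$ for $j\in J$. Algorithm~\ref{alg:basic} adds noise of scale $\sigma_j$ to coordinate $j$. We compare its output with the law $\mu_s$ that has independent $\mathcal N(0,s_j^2)$ coordinates on $J$ and zeros elsewhere.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{\textnormal{$J$ and $(\sigma_j,s_j)_{j\in J}$}}\;
\KwIn{$x\in\mathbb R^d$ supported on $J$}
Let $\zeta_j\leftarrow x_j\sigma_j/s_j^2$ for $j\in J$\;
Sample $G\sim\mathcal N(0,I_J)$ conditioned on $|\langle G,\zeta\rangle|\le\|\zeta\|$\;
\KwRet{$Y=x+(\sigma_jG_j)_{j\in J}$}
\caption{Basic Randomizer}\label{alg:basic}
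\end{algorithm}

\begin{lem}\label{lem:basic}
The output of Algorithm~\ref{alg:basic} satisfies $\E Y=x$ and $\E\|Y-x\|^2\le\sum_j\sigma_j^2$. With $q=\sum_jx_j^2/s_j^2$, its law is at most $3e^q\prod_j(s_j/\sigma_j)\cdot\mu_s$.
\end{lem}

\begin{proof}
The conditioning event is symmetric and has probability at least $0.68$. It lowers the variance of $G$ along $\zeta$ and leaves the orthogonal component unchanged. This gives the first two claims. At a point $x+(\sigma_jg_j)_j$ of the support, the density with respect to $\mu_s$ is at most
\[
\frac1{0.68}\prod_j\frac{s_j}{\sigma_j}\,\exp\sum_j\Big(\frac{(x_j+\sigma_jg_j)^2}{2s_j^2}-\frac{g_j^2}2\Big)
\le\frac{e^{q/2+\langle g,\zeta\rangle}}{0.68}\prod_j\frac{s_j}{\sigma_j}.
\]
Finally, $\langle g,\zeta\rangle\le\|\zeta\|\le\sqrt q\le(1+q)/2$ and $\sqrt e/0.68<3$.
\end{proof}

We will mix such outputs with a blanket. Let $P$ be a law with mean $x'$ and variance $V=\E_P\|Y-x'\|^2$. Let $\nu$ be a centred measure with mass $\beta$ and second moment $V_\nu=\int\|y\|^2\,d\nu$. If $Y\sim(P+\nu)/(1+\beta)$, then $(1+\beta)Y$ has mean $x'$, and expanding the square gives
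\begin{equation}\label{eq:var}
\E\|(1+\beta)Y-x'\|^2=(1+\beta)(V+V_\nu)+\beta\|x'\|^2.
\end{equation}

\subsection{Private Summation by Water-Filling}\label{sec:water}

For $r\ge0$ define
\[
w(r)=\min\{n,r^{-1},r^{-2}\},\qquad \chi(r)=r^2w(r)=\min\{nr^2,r,1\},\qquad \psi(r)=\int_0^r\frac{\chi(y)}y\,dy,
\]
with $w(0)=n$. The three branches correspond to coordinates that will be dropped, sent below the noise level, and sent above it. Integrating each branch shows that
\begin{equation}\label{eq:psi}
\tfrac12\chi(r)+\log_+r\le\psi(r)\le\chi(r)+\log_+r .
\end{equation}
For an admissible $K$ and a level $t>0$, put
\[
\Psi(t)=\max_{x\in K}\sum_j\psi(|x_j|/t),\qquad \kappa_t=\sum_j\chi(b_j/t),
\]
where $b$ is any maximizer with nonnegative coordinates. We call $b$ a \emph{profile at level $t$}. The function $\Psi$ is continuous and decreases strictly from $\infty$ to $0$. The \emph{water level} $\rho$ is the unique solution of
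\begin{equation}\label{eq:water}
\Psi(\rho)+2\log_+(D/\rho)=L,
\end{equation}
and the \emph{effective dimension} is $\kappa=\kappa_\rho$. Our results hold for every choice of profiles.

\begin{lem}\label{lem:water}
Let $b$ be a profile at level $t$, and let $w_j=w(b_j/t)$.
\begin{enumerate}
\item[(i)] Every $x\in K$ satisfies $\sum_jw_jx_j^2\le\sum_jw_jb_j^2=t^2\kappa_t$.
\item[(ii)] If $t'<t$, then $\Psi(t)+\kappa_t\log(t/t')\le\Psi(t')$ and $\kappa_t\le\kappa_{t'}$.
\item[(iii)] $1/2\le\kappa\le2L$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $y\mapsto\psi(\sqrt y)$ has continuous derivative $w(\sqrt y)/2$ on $[0,\infty)$. The segment from $(b_j^2)_j$ to $(x_j^2)_j$ is feasible, so the derivative of the objective along it is nonpositive at its start.

(ii) The function $y\mapsto\psi(e^y)$ has nondecreasing derivative $\chi(e^y)$, and is therefore convex. Hence $\Psi(t')\ge\sum_j\psi(b_j/t')\ge\Psi(t)+\kappa_t\log(t/t')$ for every $t'>0$. Adding this to the same inequality with $t,t'$ exchanged gives the second claim.

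(iii) The upper bound follows from \eqref{eq:psi}. If a coordinate of the profile at level $\rho$ is at least $\rho$, then $\kappa\ge1$. Otherwise $\kappa\ge\Psi(\rho)$. When $\rho\ge D$ we have $\Psi(\rho)=L$. When $\rho<D$ we have $\Psi(\rho)\ge\Psi(D)\ge1/2$, because $\psi(r)\ge r^2/2$ on $[0,1]$.
\end{proof}

We now fix the parameters of the protocol. Let $t=e\rho$, let $b$ be a profile at level $t$, and let $r_j=b_j/t$. Set
\begin{equation}\label{eq:params}
J=\{j:r_j>1/n\},\quad \sigma_j^2=t^2\chi(r_j),\quad s_j^2=\frac{t^2}{w(r_j)},\quad \beta=3\cdot10^4\min\Big\{1,\frac{\rho^2}{D^2}\Big\}.
\end{equation}
On $J$ we have $s_j/\sigma_j=\max\{1,r_j\}$ and $s_j^2\le\sigma_j^2+b_j^2$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{\textnormal{$J,\sigma,s,\beta$ from \eqref{eq:params}}}\;
\textbf{User with input $x\in K$:} with probability $\beta/(1+\beta)$ send $Y\sim\mu_s$, and otherwise send the output of Algorithm~\ref{alg:basic} on $x_J$\;
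\textbf{Analyzer:} return $\frac{1+\beta}n\sum_{i=1}^nY_i$\;
\caption{Water-Filling Summation $\mathcal P_K$}\label{alg:main}
\end{algorithm}

\subsection{Privacy Analysis of Algorithm~\ref{alg:main}}

\begin{thm}\label{thm:priv}
The protocol $\mathcal P_K$ is private.
\end{thm}

We use the following consequence of~\cite[Theorem 3.1]{clones}.

\begin{thm}[Feldman \emph{et al.}]\label{thm:fmt}
Suppose that $\R_x\le e^{\varepsilon_0}\R_{x'}$ for all $x,x'$, and that $e^{\varepsilon_0}\le n/(16\log(2/\delta))$. Then the shuffled messages are $(\varepsilon',\delta)$-DP with $\varepsilon'=8\sqrt{e^{\varepsilon_0}\log(4/\delta)/n}+8e^{\varepsilon_0}/n$.
\end{thm}

\begin{cor}\label{cor:blanket}
Let $\nu$ be a measure of mass $\beta$, and let $P_x$ be laws with $P_x\le10^{-4}N\nu$ for all $x$. Then every protocol with $\R_x=(P_x+\nu)/(1+\beta)$ is private.
\end{cor}

\begin{proof}
We have $\nu\le(1+\beta)\R_x\le2\cdot10^{-4}N\nu$, so we may take $e^{\varepsilon_0}=2\cdot10^{-4}N$. Since $\varepsilon\le6$ and $\log(4/\delta)\le2\log(1/\delta)$, Theorem~\ref{thm:fmt} applies and gives $\varepsilon'\le0.16\varepsilon+0.01\varepsilon$.
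\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $P_x$ be the law of Algorithm~\ref{alg:basic} on $x_J$. Lemma~\ref{lem:water}(i) gives $q\le\kappa_t$, and \eqref{eq:psi} gives $\prod_j(s_j/\sigma_j)\le e^{\Psi(t)}$. By Lemma~\ref{lem:water}(ii), $\kappa_t+\Psi(t)\le\Psi(\rho)$. Lemma~\ref{lem:basic} and \eqref{eq:water} now yield
\begin{equation}\label{eq:dom}
P_x\le M\mu_s,\qquad M=3e^{\Psi(\rho)}=10^{-4}N\beta .
\end{equation}
Apply Corollary~\ref{cor:blanket} with $\nu=\beta\mu_s$.
\end{proof}

\subsection{Tight Accuracy Bounds}

\begin{thm}[Main theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that, under \eqref{eq:standing}, for every $d$ and every admissible $K\subset\mathbb R^d$,
\[
c\,\frac{\rho^2\kappa}n\le\OPT(K)\le\MSE(\mathcal P_K,K)\le C\,\frac{\rho^2\kappa}n .
\]
\end{thm}

\begin{proof}[Proof of the upper bound]
Write $Q=t^2\kappa_t$, so that $Q\le e^2\rho^2\kappa$. The output has mean $\bar x_J$. Outside $J$ we have $w(r_j)=n$, so Lemma~\ref{lem:water}(i) gives $\|x-x_J\|^2\le Q/n$ for every input. By convexity, the squared bias is at most $Q/n$. In \eqref{eq:var} we have $V\le Q$ and $V_\nu\le\beta(Q+D^2)$. The users are independent, so
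\[
n\MSE(\mathcal P_K,K)\le Q+(1+\beta)\big(Q+\beta Q+\beta D^2\big)+\beta D^2.
\]
It remains to note that $\beta\le C$ and $\beta D^2\le C\rho^2\le2C\rho^2\kappa$.
\end{proof}

For the lower bound, fix any private protocol $\mathcal P=(\R,\mathcal A)$. We proceed through three lemmas. The first says that a set of messages which is likely under one input cannot be too rare under another.

\begin{lem}\label{lem:count}
For all inputs $x,z$ and all sets $S$ of messages, $\R_x(S)\le1/n+C\sqrt{N\R_z(S)}$.
\end{lem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

The second lemma bounds the information in one message, after a rare event has been erased.

\begin{lem}\label{lem:info}
Suppose that $z\ne0$ and $\MSE(\mathcal P,\{z,-z\})\le v_0/n$. There is a function $Y'\in\{Y,\bot\}$ of the input and its message $Y$ such that $\Pr[Y'=\bot]\le C/n$ for each input and, for every random input $X$,
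\[
I(X;Y')\le L+\log\min\{1,v_0/\|z\|^2\}+C .
\]
\end{lem}

\begin{proof}
Let $p_+,p_-$ be densities of $\R_z,\R_{-z}$ with respect to a common measure. Let $\lambda$ be the measure with density $\min\{p_+,p_-\}$, and let $\gamma\le1$ be its mass.

Give the users independent uniform inputs in $\{z,-z\}$, and tell the analyzer who sent each message. The inputs remain independent given the messages. The Bayes error of the average is therefore $1/n$ times the expected posterior variance of one input. This gives
\begin{equation}\label{eq:overlap}
v_0\ge\|z\|^2\int\frac{2p_+p_-}{p_++p_-}\ge\|z\|^2\gamma .
\end{equation}

Split a set $S$ according to which of $p_+,p_-$ is smaller, and apply Lemma~\ref{lem:count} to both parts. We obtain
\begin{equation}\label{eq:lambda}
\R_x(S)\le2/n+C\sqrt{N\lambda(S)} .
\end{equation}
Taking $S$ to be the whole space shows that $N\gamma\ge c$. Let $f_x=d\R_x/d\lambda$, with value $\infty$ on the singular part; we choose a jointly measurable version. Put $p(y)=\R_x(f_x>y)$. Since $\lambda(f_x>y)\le p(y)/y$, inequality \eqref{eq:lambda} and the AM--GM inequality give
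\[
p(y)\le4/n+CN/y .
\]
Set $Y'=\bot$ exactly when $f_x(Y)>nN$. This has probability at most $C/n$. Given the input $x$, the relative entropy of $Y'$ with respect to the fixed law $\frac12\lambda/\gamma+\frac12\delta_\bot$ is at most
\begin{align*}
\log2+\E\big[\log(\gamma f_x(Y));\,f_x(Y)\le nN\big]
&\le\log2+\log_+(N\gamma)+\int_0^{\log n}p(Ne^y)\,dy\\
&\le\log(N\gamma)+C .
\end{align*}
Mutual information is at most the average relative entropy with respect to any fixed law. Now use \eqref{eq:overlap}.
\end{proof}

The third lemma divides this information among the coordinates. It uses the van Trees inequality~\cite{gill}: in a regular one-parameter model with Fisher information $F(\theta)$, under a smooth prior density $\varpi$ that vanishes at the ends of its interval, every estimator has Bayes squared error at least $1/(\E F(\theta)+\int\varpi'^2/\varpi)$.

\begin{lem}\label{lem:alloc}
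Let $z,v_0$ be as in Lemma~\ref{lem:info}. Suppose that $\mathcal P$ has MSE at most $v/n$ on the box $\prod_j[-a_j,a_j]$. Partition $\{j:a_j>0\}$ into sets $U$ and $W$. Then there are numbers $v_j,\iota_j\ge0$, for $j\in U\cup W$, such that
\begin{gather}
\sum_jv_j\le v,\qquad\sum_j\iota_j\le L+\log\min\{1,v_0/\|z\|^2\}+C_1,\label{eq:budget}\\
\iota_j\ge\log\frac{a_j}{3\sqrt{v_j}}\quad(j\in U),\qquad
\iota_j\ge\frac1{8(1+v_j/a_j^2)}-\frac{C_1}n\quad(j\in W),\label{eq:coord}
\end{gather}
where $C_1\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
For $j\in W$, draw $\theta_j$ independently with density $\varpi(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$, for which $\int\varpi'^2/\varpi=4\pi^2$. Given $\theta$, the users hold independent copies of a vector $X$ with independent coordinates. For $j\in U$, $X_j$ is uniform on $[-a_j,a_j]$. For $j\in W$, $X_j=a_j\xi_j$, where $\xi_j\in\{-1,1\}$ has mean $\theta_j$.

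Let $v_j/n$ be the expected squared error of $\mathcal P$ in coordinate $j$, so that $\sum_jv_j\le v$. Let $Y'$ be as in Lemma~\ref{lem:info}, and let $\eta=\Pr[Y'=\bot]\le C/n\le1/2$. Define
\[
\iota_j=\frac{I(X_j;Y'\mid\theta)}{1-\eta}.
\]
Independence of the coordinates gives $\sum_jI(X_j;Y'\mid\theta)\le I(X;Y'\mid\theta)$. Since $\eta L\le C$, Lemma~\ref{lem:info} yields \eqref{eq:budget}.

Let $j\in U$. Revealing $\theta$ and the senders shows, as for \eqref{eq:overlap}, that $\E\operatorname{Var}(X_j\mid Y,\theta)\le v_j$. Conditional on $Y'\ne\bot$, the estimator $\E[X_j\mid Y,\theta]$ is a function of $(Y',\theta)$ with mean squared error at most $2v_j$. The Gaussian maximizes differential entropy for a given second moment, so
\[
h(X_j\mid Y',\theta)\le\eta\log(2a_j)+\tfrac{1-\eta}2\log(4\pi e\,v_j).
\]
Subtracting from $h(X_j\mid\theta)=\log(2a_j)$ and using $\pi e<9$ gives the first part of \eqref{eq:coord}.

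Let $j\in W$. The law of $Y$ is a mixture of two laws with weights $(1\pm\theta_j)/2$. It is therefore regular in $\theta_j$, with score $\E[\xi_j-\theta_j\mid Y,\theta]/(1-\theta_j^2)$. Let $F_j$ be its Fisher information. Conditioning also on $Y'$ can only increase the second moment of the numerator. Treating erased messages separately, and then using Pinsker's inequality, we get
\[
\E F_j\le\tfrac{16}9\Big(\E\big(\E[\xi_j\mid Y',\theta]-\theta_j\big)^2+\tfrac94\eta\Big)
\le\tfrac{16}9\Big(2I(X_j;Y'\mid\theta)+\tfrac94\eta\Big)\le4\iota_j+4\eta .
\]
Let $\hat\theta_j$ be coordinate $j$ of the output, divided by $a_j$. The average of the users' signs has variance at most $1/n$ given $\theta$, so $n\E(\hat\theta_j-\theta_j)^2\le2(1+v_j/a_j^2)$. Apply the van Trees inequality to the $n$ messages with the other coordinates of $\theta$ fixed, and then Jensen's inequality. This gives $n\E(\hat\theta_j-\theta_j)^2\ge1/(4\iota_j+C/n)$. The two bounds imply the second part of \eqref{eq:coord}.
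\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $v=n\MSE(\mathcal P,K)$. Let $a$ be the profile at level $\rho$, and now write $r_j=a_j/\rho$. The box with half-widths $a_j$ lies in $K$. Fix absolute constants
\[
A=2+2C_1,\qquad r_0=\frac1{16(A+C_1)},\qquad B\ge\frac A{r_0}\ \text{ with }\ \tfrac12\log(2eB)\ge A+\log\frac3{r_0}.
\]
We may assume $n\ge1/r_0$. Apply Lemma~\ref{lem:alloc} with $U=\{j:r_j>r_0\}$, with $v_0=v$, and with $z\in K$ of norm $D$. Put $y_j=v_j/\rho^2$. We claim that
\begin{equation}\label{eq:claim}
\iota_j+By_j\ge\log_+r_j+A\chi(r_j)\qquad(j\in U\cup W).
\end{equation}

For $j\in U$, minimizing over $y_j$ gives
\[
\iota_j+By_j\ge\log\frac{r_j}3-\tfrac12\log y_j+By_j\ge\log\frac{r_j}3+\tfrac12\log(2eB)\ge\log\frac{r_j}{r_0}+A,
\]
which implies \eqref{eq:claim}. For $j\in W$, the claim is immediate if $By_j\ge A\chi(r_j)$. Otherwise $y_j/r_j^2\le r_0w_j$, where $w_j=\min\{n,1/r_j\}\ge1/r_0$. Then $1+v_j/a_j^2\le2r_0w_j$, and
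\[
\iota_j\ge\frac1{16r_0w_j}-\frac{C_1}n\ge\frac A{w_j}\ge Ar_j\ge A\chi(r_j).
\]
This proves \eqref{eq:claim}.

Next, $\log\min\{1,v/D^2\}\le v/\rho^2-2\log_+(D/\rho)$. By \eqref{eq:budget}, \eqref{eq:water} and \eqref{eq:psi},
\[
\sum_j\iota_j\le\Psi(\rho)+\frac v{\rho^2}+C_1\le\sum_j\log_+r_j+\kappa+\frac v{\rho^2}+C_1 .
\]
When we sum \eqref{eq:claim}, the logarithms cancel and we are left with
\[
(B+1)\,v/\rho^2\ge(A-1)\kappa-C_1\ge\kappa ,
\]
where the last step uses $\kappa\ge1/2$.
\end{proof}

For comparison with~\cite{scott,asi}, and for use in Section~\ref{sec:price}, we evaluate the formula when all coordinates have the same size.

\begin{cor}\label{cor:cube}
Let $\mathbb B^d$ be the unit ball. Then
\[
\frac{\OPT([0,1]^d)}d\asymp\OPT(\mathbb B^d)\asymp
\begin{cases}N^{-2/(d+2)}/n,&d\le L,\\ \min\{1,d/(nL)\},&d>L.\end{cases}
\]
\end{cor}

\begin{proof}
Since $y\mapsto\psi(\sqrt y)$ is concave, the ball and its inscribed cube both have the profile $d^{-1/2}(1,\dots,1)$ and $D=1$. The first relation follows by translation and scaling. With $r=1/(\rho\sqrt d)$, we have $\kappa=d\chi(r)$ and $\rho^2\kappa=w(r)$, and \eqref{eq:water} reads $d\psi(r)+\log_+(dr^2)=L$.

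If $d\le L$, then $r\ge1/2$, so $L=(d+2)\log r+O(d)$ and $w(r)\asymp N^{-2/(d+2)}$. If $d>L$, then $r\le2$, so $L\asymp d\min\{nr^2,r\}$ and $w(r)\asymp\min\{n,d/L\}$.
\end{proof}

In particular, the rate $n^{-5/3}$ cannot be achieved against the true average for fixed $d\ge2$ and $\varepsilon$. The factor $d$ in the upper bound of~\cite{asi} can be removed, so the constant in their lower bound must depend on $d$.

\subsection{Short Messages}

Algorithm~\ref{alg:main} sends real vectors. The standard method of approximating a convex body by sampling reduces them to short messages.

\begin{thm}
The upper bound of Theorem~\ref{thm:main} is attained, up to an absolute constant, by a private protocol whose messages have at most $8\log_2n+2$ bits.
\end{thm}

\begin{proof}
Keep the notation of \eqref{eq:params} and \eqref{eq:dom}, and rescale so that $D^2+t^2\kappa_t=1$. Equation \eqref{eq:water} gives $D^2\le N\rho^2$, so $\rho^2\kappa\ge c/n$. Let $\Phi(y)=(1,y,\|y\|^2)$. Then $\E_{\mu_s}\|\Phi\|^2\le5$.

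Draw $T=n^8$ independent points $y_1,\dots,y_T$ from $\mu_s$. By symmetrization and the contraction principle~\cite{lt}, the nonnegative quantity
\[
\Gamma=\sup_{\|\omega\|\le1}\Big(\E_{\mu_s}\langle\omega,\Phi\rangle_+-\frac1T\sum_l\langle\omega,\Phi(y_l)\rangle_+\Big)
\]
has mean at most $2\sqrt{5/T}$. By Markov's inequality, we can fix points with $\Gamma\le6\sqrt{5/T}$ and $\frac1T\sum_l\|y_l\|^2\le3\E_{\mu_s}\|Y\|^2$.

The convex set $\{\frac1T\sum_lf_l\Phi(y_l):0\le f_l\le M\}$ has support function $\frac MT\sum_l\langle\omega,\Phi(y_l)\rangle_+$. By \eqref{eq:dom}, $\langle\omega,\E_{P_x}\Phi\rangle\le M\E_{\mu_s}\langle\omega,\Phi\rangle_+$. Hence $\E_{P_x}\Phi$ lies within $M\Gamma\le Cn^{-3}$ of this set. Normalizing the weights of a nearest point gives a law $P_x'$ on the $y_l$, with masses at most $2M/T$, whose mean and second moment are within $Cn^{-3}$ of those of $P_x$.

Use $P_x'$ in place of $P_x$, with a blanket of mass $4\beta$ spread evenly over the $2T$ points $\pm y_l$. Corollary~\ref{cor:blanket} gives privacy. The earlier error calculation changes by a constant factor and an additive $Cn^{-4}$, which is at most $C\rho^2\kappa/n$. Each user sends the index of one point.
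\end{proof}

\section{Transforming Summation with Known and Unknown Decay}

From now on, $x$ denotes the coefficient vector of a signal in the real orthonormal Fourier basis, ordered by frequency. The transform preserves Euclidean distances, so errors are the same in both domains. Any other orthonormal basis could be used.

\subsection{Optimal Error in the Fourier Domain}

For $s,\tau>0$, define the Sobolev and analytic classes
\[
\mathrm{Sob}_s=\Big\{x:\sum_jj^{2s}x_j^2\le1\Big\},\qquad
\mathrm{An}_\tau=\{x:|x_j|\le c_\tau e^{-\tau j}\text{ for all }j\}.
\]
We take $c_\tau=\sqrt{e^{2\tau}-1}$, so that both classes lie in the unit ball.

\begin{cor}\label{cor:rates}
Let $d\ge n^2$. With the implied constants and $N_0$ depending only on $s$ or $\tau$,
\[
\OPT(\mathrm{Sob}_s)\asymp
\begin{cases}(nL)^{-2s},&s<1/2,\\ \log n/(nL),&s=1/2,\\ L^{-2s}/n,&s>1/2,\end{cases}
\qquad
\OPT(\mathrm{An}_\tau)\asymp\frac{\sqrt L\,e^{-\sqrt{8\tau L}}}n .
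\]
\end{cor}

\begin{proof}
For $\mathrm{Sob}_s$, let $b$ be the profile at level $\rho$, and put $r_j=b_j/\rho$ and $w_j=w(r_j)$. Define $h,m>0$ by $\rho^2\kappa=h^{-2s}=nm^{-2s}$. Lemma~\ref{lem:water}(i), applied to the ends of the axes, gives $w_j\le(j/h)^{2s}$. Since $\sum_jw_jb_j^2=h^{-2s}$, equality holds whenever $b_j\ne0$. If $b_j=0$, then $w_j=n$. Thus $w_j=\min\{n,(j/h)^{2s}\}$, and $b_j=0$ for $j>m$. It follows that $\log_+r_j=s\log_+(h/j)$ and
\[
\kappa=\sum_{j<m}\min\{1,(h/j)^{2s}\}+O(1/n).
\]
Each term is at least $1/n$ and $\kappa\le2L$, so $m\le2nL+1<d$. Also $h\le\kappa+1$. By \eqref{eq:psi} and \eqref{eq:water}, $L\le\kappa+sh+\log_+(\kappa h^{2s})$, and therefore $\kappa\asymp L$. The displayed sum has order $m/n$ for $s<1/2$, order $h\log n$ for $s=1/2$, and order $h$ for $s>1/2$. Solving for $m$ or $h$ gives the three rates.

For $\mathrm{An}_\tau$, the profile is the corner of the box. Write $\rho=c_\tau e^{-\tau h}$. Then $\kappa=h+O_\tau(1)$, and \eqref{eq:water} reads $\tau h^2/2+O_\tau(h)=L$. Hence $h=\sqrt{2L/\tau}+O_\tau(1)$.
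\end{proof}

To compare this with the FSA, consider any guarantee that adds the reconstruction error $\sum_{j>m}\bar x_j^2$ to a perturbation error valid for all $m$-dimensional vectors of norm at most one. On $\mathrm{Sob}_s$ the first term can be $(m+1)^{-2s}$, and the second is at least $\OPT(\mathbb B^m)$. By Corollary~\ref{cor:cube}, their sum is at least of order $(nL)^{-2s/(2s+1)}$ for every $m$. The rates in Corollary~\ref{cor:rates} are smaller by a power of $n$.

\subsection{Adaptive Fourier Summation Algorithm}

The protocol $\mathcal P_K$ needs to know $K$. We now remove this requirement. Call an admissible $K\subseteq\mathbb B^d$ \emph{low-pass} if, for each $x\in K$, it contains the decreasing rearrangement of $(|x_j|)_j$. This covers all weighted $\ell_p$ balls in $\mathbb B^d$ with $p\ge2$ and nonincreasing semi-axes, and in particular $\mathrm{Sob}_s$ and $\mathrm{An}_\tau$. A low-pass set has a nonincreasing profile at every level.

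For the rest of this section, assume that
\begin{equation}\label{eq:Delta}
N\ge\sqrt n,\qquad\sqrt L\le\Delta\le L/100 .
\end{equation}
By increasing $N_0$, we can make $e^\Delta$ exceed any fixed polynomial in $\log n$. Let $g=\lceil\log_2n\rceil$, and pad all vectors with zeros so that $d\ge2^gL$.

A \emph{label} is a number $u=2^l$ with $l\in\{-g,\dots,g\}$. A \emph{shape} $(k,h)$ consists of an integer $k\ge1$ and integers $\Delta+1\ge h_1\ge\dots\ge h_k\ge0$ such that
\[
11k+\sum_jh_j\le L-5\Delta .
\]
There are at most $2^{\Delta+1+k}$ shapes for each $k$. A shape determines the frequency bands $B_i=\{j:2^ik<j\le2^{i+1}k\}$ for $0\le i<g$. We say that $x$ \emph{fits} the label $u$ with shape $(k,h)$ if
\begin{equation}\label{eq:fit}
\sum_{j\le k}e^{-2h_j}x_j^2\le u^2,\qquad Z:=\sum_{i<g}2^{i/2}\|x_{B_i}\|\le3u,\qquad n\sum_{j>2^gk}x_j^2\le u^2 .
\end{equation}
Every $x\in\mathbb B^d$ fits the label $2^g$ with $k=1$ and $h_1=0$.

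To each $(u,k,h,i)$ we associate the following parameters for Algorithm~\ref{alg:basic}:
\begin{equation}\label{eq:aparams}
J=[k]\cup B_i,\qquad
\sigma_j=\frac u{\sqrt k},\ s_j=e^{h_j}\sigma_j\ \ (j\le k),\qquad
\sigma_j=s_j=\frac u{\sqrt{2^ik}}\ \ (j\in B_i).
\end{equation}
Let $\mu^{(u)}$ be the mixture of the resulting laws $\mu_s$ obtained by choosing $k$, then $h$, then $i$, each uniformly among the available values. Every component has second moment at most $9e^{2\Delta}u^2$. The blanket is the following measure on pairs of a label and a vector:
\[
\nu=e^{-3\Delta}\sum_u\delta_u\otimes\mu^{(u)},\qquad\text{with mass }\ \beta=(2g+1)e^{-3\Delta}\le e^{-2\Delta}.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{\textnormal{$n$, $L$ and $\Delta$}}\;
\textbf{User with input $x\in\mathbb B^d$:} with probability $\beta/(1+\beta)$ send $(u,Y)\sim\nu/\beta$. Otherwise:\;
\Indp
Find the smallest label $u$ that $x$ fits, and the first shape $(k,h)$ that witnesses this\;
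Sample $i$ with probability $p_i=2^{i/2}\|x_{B_i}\|/Z$ (if $Z=0$, take $p_0=1$)\;
Obtain $Y$ from Algorithm~\ref{alg:basic} on $x_{[k]}+x_{B_i}/p_i$ with parameters \eqref{eq:aparams}\;
Send $(u,Y)$\;
\Indm
\textbf{Analyzer:} let $S_u$ be the sum of the vectors received with label $u$\;
\KwRet{$\frac{1+\beta}n\sum_uS_u\,\mathbf 1\{\|S_u\|>u\sqrt n\}$}
\caption{Adaptive Fourier Summation $\mathcal F_\Delta$}\label{alg:adapt}
\end{algorithm}

In Algorithm~\ref{alg:adapt}, each user chooses a noise level to suit their own spectrum. The analyzer then uses a hard threshold to discard labels that contain only blanket messages.

\subsection{Analyzing Privacy and Accuracy}

\begin{thm}\label{thm:adapt}
Under \eqref{eq:standing} and \eqref{eq:Delta}, the protocol $\mathcal F_\Delta$ is private on $\mathbb B^d$. For every low-pass $K$ it satisfies
\[
\MSE(\mathcal F_\Delta,K)\le Ce^{48\Delta^2/L}\OPT(K)+\frac{e^{-\Delta}}n .
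\]
\end{thm}

We first show that every member of a low-pass set fits a small label.

\begin{lem}\label{lem:fit}
If $K$ is low-pass, then every $x\in K$ fits a label $u$ with
\[
u^2\le Ce^{48\Delta^2/L}\big(\rho^2\kappa+Le^{-2\Delta}\big).
\]
\end{lem}

\begin{proof}
Let $A=\exp(48+24\Delta^2/L)$ and $t=A\max\{\rho,e^{-\Delta}\}$. Take a nonincreasing profile $b$ at level $t$. Put
\[
r_j=b_j/t\le e^\Delta,\qquad w_j=w(r_j),\qquad k=\lceil\kappa_t\rceil,\qquad h_j=\lceil\log_+r_j\rceil\quad(j\le k).
\]

We check that $(k,h)$ is a shape. By \eqref{eq:psi}, $11k+\sum_jh_j\le\Psi(t)+12\kappa_t+12$. It is therefore enough to show that $\Psi(t)+12\kappa_t\le L-6\Delta$. Lemma~\ref{lem:water}(ii) gives
\[
\Psi(t)+\kappa_t\log A\le L .
\]
If $\Psi(t)<L/2$, we are done, because $12\kappa_t\le L/4$ and $6\Delta\le L/4$. Otherwise, \eqref{eq:psi} gives $\kappa_t\ge\Psi(t)/(1+\Delta)\ge L/(4\Delta)$. Then $\kappa_t\log A\ge48\kappa_t+6\Delta$, and we are again done.

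Next we verify \eqref{eq:fit} for every $u\ge t\sqrt k$. Lemma~\ref{lem:water}(i) gives $\sum_jw_jx_j^2\le u^2$. The first condition follows from $e^{-2h_j}\le w_j$. The $r_j$ are nonincreasing and $\sum_j\chi(r_j)\le k$, so $r_j<1$ for $j>k$ and $r_j<1/n$ for $j>nk$. In the latter range $w_j=n$, which gives the third condition.

For the second condition, let $y_j=\min\{1,1/w_j\}$. This sequence is nonincreasing, equals $1/w_j$ for $j>k$, and satisfies $y_j\le\chi(r_j)+1/n$. Hence
\[
\sum_{i<g}2^ik\,y_{2^ik}\le2\sum_{j\le2^gk}y_j\le6k,\qquad
\|x_{B_i}\|^2\le y_{2^ik}\sum_{j\in B_i}w_jx_j^2 .
\]
The Cauchy--Schwarz inequality yields $Z^2\le6u^2$.

Since $t\ge2^{-g}$ and the largest label always fits, $x$ fits a label $u\le2t\sqrt k$. Finally, $k\le L$, and $k\le\kappa+1\le3\kappa$ by Lemma~\ref{lem:water}. Thus $kt^2\le A^2(3\rho^2\kappa+Le^{-2\Delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
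\emph{Privacy.} For the sampled band, $\|x_{B_i}/p_i\|^2=2^{-i}Z^2\le9\cdot2^{-i}u^2$. So $q\le k+9k$ in Lemma~\ref{lem:basic}. The component $(k,h,i)$ has weight at least $1/(Lg2^{\Delta+1+k})$ in $\mu^{(u)}$. The law of a non-blanket vector $Y$ is therefore at most
\[
3e^{10k+\sum_jh_j}\,Lg2^{\Delta+1+k}\,\mu^{(u)}\le6Lg\,e^{-4\Delta}N\mu^{(u)}\le10^{-4}Ne^{-3\Delta}\mu^{(u)} .
\]
Corollary~\ref{cor:blanket} applies to the pair $(u,Y)$.

\emph{Accuracy.} Fix a dataset in $K^n$. Each user's label is determined by their input; let $u_*$ be the largest of these labels. Consider first
\[
\tilde x=\frac{1+\beta}n\sum_{u\le u_*}S_u .
\]
A user's non-blanket vector has mean $x_{[2^gk]}$, which is within $u_*/\sqrt n$ of $x$ by \eqref{eq:fit}. Its variance is at most $9u_*^2$ from the choice of band, plus $2u_*^2$ from the noise. Replace blanket vectors with labels above $u_*$ by zero. The resulting blanket is centred and has second moment at most $e^{-3\Delta}\sum_{u\le u_*}9e^{2\Delta}u^2\le u_*^2$. By \eqref{eq:var},
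\[
n\E\|\tilde x-\bar x\|^2\le Cu_*^2+e^{-2\Delta}.
\]
Thresholding the labels $u\le u_*$ moves $\tilde x$ by at most $\frac2n\sum_{u\le u_*}u\sqrt n\le4u_*/\sqrt n$.

A label $u>u_*$ receives only blanket messages. By a Chernoff bound, their number exceeds $2ne^{-3\Delta}$ with probability at most $e^{-\sqrt n/3}$. Outside this event, and given the mixture components used, $S_u$ is a centred Gaussian vector with $\E\|S_u\|^2\le18ne^{-\Delta}u^2$. By convexity, a nonzero centred Gaussian vector $S$ satisfies $\E\exp(\|S\|^2/(4\E\|S\|^2))\le\sqrt2$. Hence
\[
\Pr\big[\|S_u\|>u\sqrt n\big]\le e^{-\sqrt n/3}+\sqrt2\exp(-e^\Delta/72)\le n^{-20}.
\]
Also $\E\|S_u\|^4\le3(9e^{2\Delta}u^2n)^2\le n^8$. By the Cauchy--Schwarz inequality, the total contribution of these labels to the output has second moment at most $n^{-3}$.

Combining the three estimates gives $n\MSE(\mathcal F_\Delta,\mathbf x)\le C(u_*^2+e^{-2\Delta})$. Now apply Lemma~\ref{lem:fit} and the lower bound of Theorem~\ref{thm:main}. Since $48\Delta^2/L\le0.48\Delta$, the terms that do not involve $\rho^2\kappa$ total at most $CLe^{-1.52\Delta}\le e^{-\Delta}$.
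\end{proof}

Together with Corollary~\ref{cor:rates}, this gives the following.

\begin{cor}
Fix $\tau_0\ge1$, and let $\Delta=\sqrt{8\tau_0L}$, $d\ge n^2$ and $N\ge\sqrt n$. For each $s>0$ and each $\tau\le\tau_0$, and all sufficiently large $n$, the single protocol $\mathcal F_\Delta$ is optimal on $\mathrm{Sob}_s$ and on $\mathrm{An}_\tau$ up to a factor depending only on $\tau_0$.
\end{cor}

\subsection{The Price of Adaptation}\label{sec:price}

The trade-off in Theorem~\ref{thm:adapt} cannot be improved, apart from the constants.

\begin{thm}\label{thm:price}
Assume \eqref{eq:standing}, \eqref{eq:Delta} and $d\ge5\sqrt L$. Let $\Lambda\ge1$, and suppose that a private protocol $\mathcal P$ on $\mathbb B^d$ satisfies
\[
\MSE(\mathcal P,K)\le\Lambda\OPT(K)+\frac{e^{-\Delta}}n
\]
for every low-pass $K$. Then $\Lambda\ge c\,e^{\Delta^2/(5L)}$.
\end{thm}

\begin{proof}
We may assume that $\Lambda\le e^{L/3}$. Regard $\mathbb B^k$ as the unit ball in the first $k$ coordinates, which is low-pass. Let $v_0=n\MSE(\mathcal P,\mathbb B^1)$ and $v=n\MSE(\mathcal P,\mathbb B^k)$. Apply Lemma~\ref{lem:alloc} with $z=(1,0,\dots,0)$, with $U=[k]$, and with $a_j=k^{-1/2}$ on $U$ and zero elsewhere. By Jensen's inequality, $\sum_j\iota_j\ge-\frac k2\log(9v)$. Therefore
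\begin{equation}\label{eq:two}
v\ge c\,(Nv_0)^{-2/k}.
\end{equation}
Choose $k=\lceil4L/\Delta\rceil\le5L/\Delta$. Corollary~\ref{cor:cube} and the hypothesis give
\[
v_0\le C\Lambda e^{-2L/3}+e^{-\Delta}\le Ce^{-\Delta},\qquad
v\le C\Lambda e^{-2L/(k+2)}+e^{-\Delta}\le C\Lambda e^{-2L/(k+2)} .
\]
Substituting into \eqref{eq:two},
\[
\log\Lambda+C\ge\frac{2L}{k+2}-\frac{2(L-\Delta)}k=\frac{2\Delta}k-\frac{4L}{k(k+2)}\ge\frac\Delta k\ge\frac{\Delta^2}{5L}.\qedhere
\]
\end{proof}

Without the additive term, the price is polynomial. Indeed, \eqref{eq:two} with $k=2$ shows that a protocol within a factor $\Lambda$ of the optimum on both $\mathbb B^1$ and $\mathbb B^2$ must have $\Lambda\ge cN^{1/12}$.

\section{Conclusion}

We have replaced the bounds of Scott \emph{et al.}~\cite{scott} for vector and Fourier summation by the optimal error $\Theta(\rho^2\kappa/n)$, valid for every admissible input set. For spectra that decay polynomially or exponentially, this error can be attained without knowing the decay. In general, reducing the additive error to $e^{-\Delta}/n$ costs a factor $e^{\Theta(\Delta^2/L)}$, up to absolute constants.

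We have not optimized the constants. Those of the adaptive protocol are large, and we make no claim about its performance at practical values of $n$. Natural next cases are input sets that are not quadratically convex, such as those describing sparse spectra, and the range in which $N$ is below a constant.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:count}}

\begin{proof}
Write $p=\R_x(S)$, $q=\R_z(S)$ and $\alpha=e^\varepsilon-1$. By \eqref{eq:standing}, $n^{-1/2}\le\varepsilon\le\alpha\le70\varepsilon$. The claim is immediate if $p<1/n$ or $p<4e^\varepsilon q$, so suppose that neither holds.

Let $B$ be the number of messages in $S$. Let $P$ and $Q$ be its laws on the neighbouring datasets $(x,z,\dots,z)$ and $(z,\dots,z)$. Privacy implies that the measure $(P-e^\varepsilon Q)_+$ has mass at most $\delta$. This measure is also at most $P$. By the Cauchy--Schwarz inequality, every $\phi\ge0$ satisfies
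\[
\E_P\phi-e^\varepsilon\E_Q\phi\le\sqrt{\delta\,\E_P\phi^2}.
\]
Take $\phi=(1+u)^B$ with $u=2\alpha/p$. Then
\begin{gather*}
\E_P\phi=(1+up)(1+uq)^{n-1},\qquad\E_Q\phi=(1+uq)^n,\\
\E_P\phi^2=(1+2up+u^2p)(1+2uq+u^2q)^{n-1}.
\end{gather*}
We use $1+2uq+u^2q\le(1+uq)^2e^{u^2q}$ and divide by $(1+uq)^{n-1}$. Since $e^\varepsilon uq\le\alpha/2$, this gives
\[
\frac\alpha2\le1+up-e^\varepsilon(1+uq)\le e^{nu^2q/2}\sqrt{\delta\,(1+4\alpha+4\alpha^2/p)} .
\]
Consequently, as $\delta\le n^{-2}$ and $n$ is large,
\[
e^{-nu^2q}\le4\delta\Big(\frac1{\alpha^2}+\frac4\alpha+\frac4p\Big)\le36n\delta\le36\sqrt\delta\le\delta^{1/4}.
\]
Taking logarithms yields $p^2\le16\alpha^2nq/\log(1/\delta)\le280^2Nq$.
\end{proof}

\end{document}
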